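# The Worst-Case Advantage of Collapsed Variational Inference in Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Collapsed variational inference (CVB) gives a tighter bound on the likelihood of a document under latent Dirichlet allocation than mean field variational inference (VB), at a higher computational cost. Mukherjee and Blei showed that, in a fixed model with $k$ topics, the two bounds differ by $O(k-1)+o(1)$ once the document length $m$ passes a model-dependent threshold. We determine the worst case. The difference is at most $k\log 2$ for every Dirichlet prior, every topic matrix and every document. For $m\ge k+600$, its supremum is exactly $(k-1)\log 2$. When all Dirichlet parameters are at least one, the sharp bound is $(k-1)/2$, and it holds at every length. Comparing the two objectives at the same variational parameters cannot give a bound that is uniform in the prior. Instead, we round a CVB solution to a VB solution by deciding, one topic at a time, whether that topic occurs in the document.

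## 1 Introduction

Latent Dirichlet allocation (LDA) [1] describes each document as a mixture of a shared set of topics. Its posterior is hard to compute, and two standard approximations are *mean field variational inference* (VB) [1] and *collapsed variational inference* (CVB) [2]. Each bounds the log probability of a document. The CVB bound is always at least as tight, but evaluating it exactly is more expensive. It is natural to ask how much the extra work can buy.

Mukherjee and Blei [3] gave the first answer. For $k$ topics and a sufficiently long document of $m$ words, they bounded the difference by $O(k-1)+O(\sqrt{\log m/m})$. Their analysis treats the Dirichlet parameters as constants and leaves the leading constant unspecified. The length it requires depends on the topics through the optimal variational parameters.

More recently, Zhong, Mukherjee and Sen [4] compared each approximation with the true posterior. For Dirichlet parameters that are bounded above, they proved that both errors are $O(k\log(2+m/k))$ at every length. This also bounds the difference between VB and CVB, and it allows arbitrarily sparse priors. They show that the logarithm is necessary for each error separately, so that route cannot give a bound free of $m$. Other analyses of variational mixture models, such as [5, 6], are asymptotic and assume that the data come from the model.

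We prove a bound that depends on neither the length nor the model, and we find its optimal constant. The difference never exceeds $k\log 2$. Once $m\ge k+600$ it never exceeds $(k-1)\log 2$, and no smaller number has this property. For priors with all parameters at least one, the optimal bound drops to $(k-1)/2$. None of these bounds has a remainder term.

The proof conditions the variational distribution on a few binary events and pays for the entropy that is lost. This general idea comes from correlation rounding and related measure decompositions [7, 8, 9]. Objectives that lie between the collapsed and uncollapsed ones appear in the hybrid algorithm of [10], which divides the words into two groups; we divide the topics. The new points are the choice of event and the fact that the lost entropy and the remaining Jensen gap together cost at most $\log 2$.

## 2 Variational inference for latent Dirichlet allocation

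An LDA model has $k\ge2$ topics $\beta_1,\dots,\beta_k$, which are distributions on a finite vocabulary, and a parameter $\vec\alpha\in(0,\infty)^k$. A document $\vec x=x_{1:m}$ is generated by drawing $\theta\sim\mathcal D(\vec\alpha)$ and then, independently for each $i$, drawing $z_i\sim\theta$ and $x_i\sim\beta_{z_i}$. We fix the model and consider an arbitrary document with $p(\vec x)>0$. Logarithms are natural, $H$ is the binary entropy function, and $\psi=(\log\Gamma)'$.

Both methods make the topic assignments independent, with $q(z_i=j)=\phi_{ij}$. Throughout, $\phi$ is an $m\times k$ row-stochastic matrix with $\phi_{ij}=0$ whenever $\beta_{j,x_i}=0$. Let $N_j$ be the number of words assigned to topic $j$. We call its mean $\lambda_j=\sum_i\phi_{ij}$ the *mass* of the topic. Put $g_j(t)=\log\Gamma(\alpha_j+t)$. For $S\subseteq[k]$, define

$$
\mathcal F_S(\phi)=c+\sum_{i,j}\phi_{ij}\log\frac{\phi_{ij}}{\beta_{j,x_i}}-\sum_{j\in S}g_j(\lambda_j)-\sum_{j\notin S}\mathbb E\,g_j(N_j), \tag{1}
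$$

where $c=\log\Gamma(m+\sum_j\alpha_j)-\log\Gamma(\sum_j\alpha_j)+\sum_j\log\Gamma(\alpha_j)$.

**Mean field inference.** VB minimizes $\mathbb E_q\log[q(\theta)q(\vec z)/p(\theta,\vec z,\vec x)]$. For fixed $\phi$, the best $q(\theta)$ is $\mathcal D(\vec\alpha+\vec\lambda)$. Substituting it gives the standard expression

$$\mathtt{VB}(\vec x)=\min_\phi\mathcal F_{[k]}(\phi).$$

**Collapsed inference.** CVB integrates out $\theta$ and minimizes $\mathbb E_q\log[q(\vec z)/p(\vec z,\vec x)]$. Thus

$$\mathtt{CVB}(\vec x)=\min_\phi\mathcal F_\emptyset(\phi).$$

As in [3], this is the exact collapsed objective, with no Taylor approximation. Each $g_j$ is convex, so $\mathtt{CVB}(\vec x)\le\mathtt{VB}(\vec x)$.

## 3 Worst-case performance of VB relative to CVB

Let $G(m,k)$ be the supremum of $\mathtt{VB}(\vec x)-\mathtt{CVB}(\vec x)$ over all LDA models with $k$ topics and all documents of length $m$. Write $\bar H(t)=H(\min\{t,1/2\})$.

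**Theorem 1.** *Let $k\ge2$ and $m\ge1$.*

*(a) For every model and every document,*
$$0\le \mathtt{VB}(\vec x)-\mathtt{CVB}(\vec x)\le k\bar H(m/k)\le k\log2 .$$

*(b) If $m\ge k+600$, then*
$$G(m,k)=(k-1)\log 2 .$$

*(c) If $m\ge k-1$, then $G(m,k)\ge(k-1)\log2$. If $m\le k$, then $G(m,k)\ge m\log\lfloor k/m\rfloor$.*

In terms of probabilities, the CVB estimate of $p(\vec x)$ is at most $2^k$ times the VB estimate. For $m\ge k+600$, the best possible factor is $2^{k-1}$. The examples that approach it have sparse priors. Dense priors have a different sharp constant.

**Theorem 2.** *Suppose that $\alpha_j\ge1$ for all $j$. For every topic matrix and every document,*
$$\mathtt{VB}(\vec x)-\mathtt{CVB}(\vec x)\le\frac{k-1}{2}.$$
*For each such $\vec\alpha$, if the topics are identical, the difference tends to $(k-1)/2$ as $m\to\infty$.*

Since $H(t)\le t\log(e/t)$, Theorem 1 also describes documents that have fewer words than the model has topics.

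**Corollary 1.** *If $m\le k/2$, then $|G(m,k)-m\log(k/m)|\le m$.*

The bound is uniform in the model, so it carries over to parameter estimation. The next statement follows by applying $\mathtt{CVB}\le\mathtt{VB}\le\mathtt{CVB}+k\log2$ to each document.

**Corollary 2.** *For a corpus of $D$ documents, suppose that $(\vec\alpha,\beta)$ minimizes the total VB free energy over some set of models. Then its total CVB free energy is within $Dk\log2$ of the infimum over that set.*

The proof in [3] evaluates both objectives at the CVB optimum. No such argument can give Theorem 1(a). Take one word, two identical topics and $\vec\alpha=(a,a)$. The CVB optimum is $\phi=(\frac12,\frac12)$. There the two objectives differ by
$$\log\Gamma(a)+\log\Gamma(1+a)-2\log\Gamma(\tfrac12+a),$$
which diverges as $a\to0$. We therefore have to move $\phi$.

### 3.1 Rounding one topic

For a column $p\in[0,1]^m$, let $X_i$ be independent Bernoulli$(p_i)$ variables. Put $N=\sum_iX_i$ and $N_{-i}=N-X_i$, and write

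$$\lambda=\sum_ip_i,\qquad V=\sum_ip_i(1-p_i),\qquad A=\mathbf 1\{N\ge1\},\qquad u=\Pr(A=1),\qquad v=1-u .$$

If $u>0$, let $M$ have the law of $N$ given $A=1$. Its mean is $\lambda/u$, which we write as $1+y$. Define

$$I=\sum_i\big[H(p_i)-uH(p_i/u)\big],\qquad J=\mathbb E\log\Gamma(M)-\log\Gamma(1+y),\qquad C(p)=I+uJ .$$

The $i$th term of $I$ is the mutual information between $X_i$ and $A$. If $u=0$, set $y=C(p)=0$ and read $V/\lambda$ as $0$. We call $C(p)$ the *cost* of the column. It does not involve $\vec\alpha$ or $\beta$.

To *round* topic $j$, take $p$ to be column $j$ of $\phi$ and $X_i=\mathbf 1\{z_i=j\}$. Sample $A$, and replace $\phi$ by the matrix of conditional marginals $\phi'_{il}=q(z_i=l\mid A)$. Zero entries stay zero, and $\mathbb E\phi'=\phi$. If $u\in\{0,1\}$, nothing changes. Otherwise,

$$\phi'_{ij}=\frac{Ap_i}{u},\qquad \phi'_{il}=\phi_{il}\,\frac{1-\phi'_{ij}}{1-p_i}\quad(l\ne j). \tag{2}$$

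**Lemma 1.** *If topic $j\notin S$ is rounded, then $\mathbb E\,\mathcal F_{S\cup\{j\}}(\phi')\le\mathcal F_S(\phi)+C(p)$.*

*Proof.* We compare the terms of (1). Those that are linear in $\phi$ keep their means. The term $\sum\phi_{il}\log\phi_{il}$ increases in expectation by the sum of the mutual informations between $z_i$ and $A$. This sum equals $I$, because $A$ depends on $z_i$ only through $X_i$.

For $l\in S$, Jensen's inequality shows that $g_l(\lambda_l)$ does not decrease in expectation.

For $l\notin S\cup\{j\}$, regard $\mathbb E g_l(N_l)$ as a function of column $l$. It is affine in each coordinate. Its mixed second derivatives are expected second differences of $g_l$, so they are nonnegative. It is therefore convex along every direction with nonnegative coordinates, a familiar property of multilinear extensions [11]. By (2), the two possible values of column $l$ are ordered coordinatewise. Hence this term does not decrease in expectation either.

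Finally, the term of topic $j$ raises the expected free energy by
$$\mathbb E g_j(N)-v\,g_j(0)-u\,g_j(1+y)=u\big[\mathbb E g_j(M)-g_j(1+y)\big].$$
This is at most $uJ$, because $\psi'$ is decreasing and so $\log\Gamma-g_j$ is convex. ∎

### 3.2 The cost of rounding

We first bound the Jensen gap of $\log\Gamma$, using a discrete covariance identity of the kind found in Stein's method. For a bounded integer-valued variable $Y$ with mean $\mu$, put $w_n^Y=\mathbb E[(Y-\mu)\mathbf 1\{Y>n\}]\ge0$. These weights vanish unless $\min Y\le n<\max Y$, and sums over $n$ are restricted to this range. Summation by parts gives

$$\mathbb E[(Y-\mu)f(Y)]=\sum_nw_n^Y\,[f(n+1)-f(n)]. \tag{3}$$

**Lemma 2.** *If $a$ is a constant with $a+Y\ge1$, then*

$$\mathbb E\log\Gamma(a+Y)-\log\Gamma(a+\mu)\le\sum_nw_n^Y\left[\frac1{6(a+\mu)-3}+\frac1{3(a+n)}\right]. \tag{4}$$

*For the Bernoulli sum $N$ and any nonincreasing function $h$ on $\{0,1,\dots\}$,*

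$$\sum_nw_n^Nh(n)\le\frac V\lambda\,\mathbb E\big[N\,h(N-1)\,\mathbf 1\{N\ge1\}\big]. \tag{5}$$

*Proof.* For $s\ge1$ and $t\in[0,1]$, the inequality $\sinh(tr/2)\le t\sinh(r/2)$ gives
$$\psi(s+t)-\psi(s)=\int_0^\infty e^{-sr}\,\frac{1-e^{-tr}}{1-e^{-r}}\,dr\le\frac{t}{s-(1-t)/2}.$$
The left side of (4) equals $\int_0^1\mathbb E[(Y-\mu)\,\psi(a+\mu+t(Y-\mu))]\,dt$. Apply (3) to the integrand. The coefficient of $w_n^Y$ is at most
$$\frac{t}{(1-t)(a+\mu-\frac12)+t(a+n)}\le\frac{t(1-t)}{a+\mu-\frac12}+\frac{t^2}{a+n},$$
by convexity of $1/s$. Integrating over $t$ proves (4).

Next, $w_n^N=\sum_ip_i(1-p_i)\Pr(N_{-i}=n)$. So the left side of (5) is $\sum_ip_i(1-p_i)\eta_i$, where $\eta_i=\mathbb Eh(N_{-i})$. For $i\ne l$ and $N'=N-X_i-X_l$,
$$\eta_i-\eta_l=(p_i-p_l)\,\mathbb E[h(N')-h(N'+1)].$$
Thus $\eta_i$ and $1-p_i$ are oppositely ordered. Chebyshev's sum inequality with weights $p_i$ bounds the sum by $(V/\lambda)\sum_ip_i\eta_i$, which is the right side of (5). ∎

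This is enough to handle topics of large mass.

**Lemma 3.** *If $\lambda\ge7.5$, then $C(p)\le0.68\,V/\lambda\le0.68$.*

*Proof.* Since $\mathbb EM\ge\lambda$, we have $uw_n^M\le w_n^N$ for $n\ge1$. By (4) with $a=0$,
$$uJ\le\sum_{n\ge1}w_n^N\left[\frac1{6\lambda-3}+\frac1{3n}\right].$$

If $u=1$, then $I=0$. Otherwise, bound each mutual information by the corresponding $\chi^2$ divergence. For two binary variables this is their squared correlation, which here equals
$$\frac{p_iv}{(1-p_i)u}=\frac{\Pr(X_i=1,\,N=1)}{u}.$$
Hence $I\le\Pr(N=1)/u$. We also have $u\ge1-e^{-\lambda}$ and
$$w_1^N=\mathbb E[(\lambda-N)\mathbf 1\{N\le1\}]\ge(\lambda-1)\Pr(N=1).$$
It follows that $I\le0.154\,w_1^N$.

For $n\ge1$,
$$\frac1n\le\frac1{n+1}+\frac1{(n+1)(n+2)}+\frac8{(n+1)(n+2)(n+3)}.$$
Since $\frac83+24\cdot0.154<6.4$, we obtain $C(p)\le\sum_nw_n^Nh(n)$ for the decreasing function
$$h(n)=\frac1{6\lambda-3}+\frac1{3(n+1)}+\frac1{3(n+1)(n+2)}+\frac{6.4}{(n+1)(n+2)(n+3)}.$$
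Integrating $\mathbb Es^N\le e^{-\lambda(1-s)}$ over $[0,1]$ against $1$ and against $1-s$ gives
$$\mathbb E\frac1{N+1}\le\frac1\lambda,\qquad \mathbb E\frac1{(N+1)(N+2)}\le\frac1{\lambda^2}.$$
By (5),
$$C(p)\le\frac V\lambda\left[\frac\lambda{6\lambda-3}+\frac13+\frac1{3\lambda}+\frac{6.4}{\lambda^2}\right].$$
The bracket decreases in $\lambda$ and is below $0.671$ at $\lambda=7.5$. ∎

For a topic of small mass, $I$ alone can equal $\log2$. This happens when a single word has $p_i=1/2$ and the others have $p_i=0$, and then $y=J=0$. The next lemma shows that $I$ falls fast enough, as $y$ grows, to make room for $J$.

**Lemma 4.** *If $\lambda\le8$, then $C(p)\le\log2-y/200$. If $\lambda\le1/2$, then also $C(p)\le H(\lambda)$.*

*Proof.* Assume that $u>0$. We bound $I$ and $J$ in terms of $u$ and $y$. Convexity then reduces the first claim to the finitely many evaluations in Table 1.

*Step 1: the entropy term.* Suppose that $u<1$, and put $T=-\log v$. On $[0,u]$, define
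$$f(t)=H(t)-uH(t/u)+t\log u,\qquad d(t)=-\log(1-t)-t .$$
Both functions vanish at $0$, as do their first derivatives. The ratio $f''/d''=v(1-t)/(u-t)$ is increasing. Applying the monotone form of l'Hôpital's rule twice shows that $f/d$ is increasing. Since $p_i\le u$,
$$f(p_i)\le\frac{f(u)}{d(u)}\,d(p_i)=\frac{vT}{T-u}\,d(p_i).$$
Sum over $i$, using $\sum_id(p_i)=T-\lambda$ and $\lambda=u(1+y)$. This gives

$$I\le H(u)-y\,\sigma(u),\qquad \sigma(u)=\frac{uvT}{T-u}+u\log u. \tag{6}$$

With the limiting value $\sigma(1)=0$, this also holds for $u=1$.

The function $\sigma$ is convex. To see this, put $\nu(T)=1/u-1/T>0$. Then
$$\sigma'(u)=1+\log u-\frac1\nu-\frac{\nu'}{\nu^2},\qquad \nu'(T)=\frac1{T^2}-\frac1{4\sinh^2(T/2)}>0 .$$
Lazarević's inequality, $(\sinh s/s)^3>\cosh s$ for $s>0$ [12], says that $\nu''<0$. So $\sigma'$ is increasing.

Tangent lines to $\sigma$, rounded conservatively, now give

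$$\sigma(u)\ge\kappa v-\kappa'u\qquad\text{for all }u\in(0,1] \tag{7}$$

for each of the following pairs.

| Tangent at $T=$ | 1 | 2 | 2.5 | 3 |
|---|---|---|---|---|
| $\kappa$ | 1.234 | 0.796 | 0.653 | 0.543 |
| $\kappa'$ | 0.177 | 0.032 | 0.0144 | 0.0067 |

*Step 2: the Jensen term.* Let $M_\ell$ be a Poisson$(\ell)$ variable conditioned to be positive, and let $M_0=1$. Write $1+y_\ell$ for its mean and $J_\ell$ for its Jensen gap. For $\ell>0$,
$$y_\ell=\frac\ell{1-e^{-\ell}}-1,\qquad J_\ell=\frac1{e^\ell-1}\sum_{n\ge3}\frac{\ell^n}{n!}\log\Gamma(n)-\log\Gamma(1+y_\ell).$$
Take as grid the point $0$ together with the values of $\ell$ in Table 1. Since $u\ge1-e^{-\lambda}$ and $\lambda\le8$, we have $y\le y_8$. So $y=(1-\tau)y_\ell+\tau y_{\ell'}$ for some consecutive grid points $\ell<\ell'$ and some $\tau\in[0,1]$. We claim that

$$\mathbb E\log\Gamma(M)\le(1-\tau)\,\mathbb E\log\Gamma(M_\ell)+\tau\,\mathbb E\log\Gamma(M_{\ell'}). \tag{8}$$

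This is an instance of the known fact that relative log-concavity implies convex order [13, 14]. We include the argument. The case $y=0$ is trivial. Otherwise, let $P$ be the law of $M$ and $P^*$ the mixture law on the right. The sequence $n!P(n)$ is log-concave with interval support, by Newton's inequalities for the real-rooted polynomial $\prod_i(1-p_i+p_is)$. The sequence $n!P^*(n)$, $n\ge1$, is positive and is log-convex, being a sum of log-convex sequences. Hence $\{n:P(n)>P^*(n)\}$ is a finite interval. If it is empty, then $P=P^*$. If not, let $L$ be the affine function that agrees with $\log\Gamma$ at its endpoints, or the tangent if they coincide. Then $(\log\Gamma-L)(P^*-P)\ge0$ at every $n\ge1$. Summing proves (8), because the two means agree.

Suppose that $\ell>0$. Since $\psi'(s)\le1/(s-\frac12)$, the chord of $\log\Gamma(1+\cdot)$ over $[y_\ell,y_{\ell'}]$ exceeds the function by at most
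$$\varepsilon_\ell=\frac{(y_{\ell'}-y_\ell)^2}{8y_\ell+4}.$$
Thus $J\le(1-\tau)J_\ell+\tau J_{\ell'}+\varepsilon_\ell$.

Suppose instead that $\ell=0$. We have $\mathbb E\log\Gamma(M_{1/2})<0.031$, and $-\log\Gamma(1+y)\le-\psi(1)y\le0.578y$. So (8) gives $J\le0.7y$.

The numbers $\bar J_\ell$ in Table 1 satisfy $\bar J_{1/2}\ge0.7y_{1/2}$. For consecutive grid points $0<\ell<\ell'$, they also satisfy $\bar J_\ell\ge J_\ell+\varepsilon_\ell$ and $\bar J_{\ell'}\ge J_{\ell'}+\varepsilon_\ell$. Therefore $J\le\bar J(y)$, where $\bar J$ is the piecewise linear function through $(0,0)$ and the points $(y_\ell,\bar J_\ell)$.

**Table 1:** Constants for Lemma 4. The columns $y_\ell$ and $J_\ell$ are given to within $10^{-4}$. The columns $\varepsilon_\ell$ and $Z_\ell$ are rounded up. The column $T$ selects the tangent in (7).

| $\ell$ | $y_\ell$ | $J_\ell$ | $\varepsilon_\ell$ | $\bar J_\ell$ | $T$ | $Z_\ell$ |
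|---|---|---|---|---|---|---|
| 0.5 | 0.2707 | 0.1336 | 0.0158 | 0.190 | 1 | 1.99 |
| 1 | 0.5820 | 0.2456 | 0.0141 | 0.262 | 1 | 1.94 |
| 1.5 | 0.9308 | 0.3361 | 0.0128 | 0.351 | 2 | 1.95 |
| 2 | 1.3130 | 0.4065 | 0.0117 | 0.420 | 2 | 1.96 |
| 2.5 | 1.7236 | 0.4591 | 0.0106 | 0.472 | 2 | 1.97 |
| 3 | 2.1572 | 0.4967 | 0.0097 | 0.508 | 2 | 1.99 |
| 3.5 | 2.6090 | 0.5223 | 0.0088 | 0.533 | 2.5 | 1.98 |
| 4 | 3.0746 | 0.5388 | 0.0080 | 0.549 | 2.5 | 1.98 |
| 4.5 | 3.5506 | 0.5485 | 0.0073 | 0.558 | 2.5 | 1.98 |
| 5 | 4.0339 | 0.5536 | 0.0266 | 0.581 | 3 | 1.99 |
| 6 | 5.0149 | 0.5553 | 0.0223 | 0.583 | 3 | 1.97 |
| 7 | 6.0064 | 0.5518 | 0.0191 | 0.575 | 3 | 1.95 |
| 8 | 7.0027 | 0.5469 | – | 0.567 | 3 | 1.94 |

*Step 3: combining the bounds.* By Steps 1 and 2,

$$C(p)\le H(u)-y\sigma(u)+u\bar J(y). \tag{9}$$

Fix $u$ and add $y/200$ to the right side. The result is piecewise linear in $y$, so it suffices to bound it by $\log2$ at the grid points. At $y=0$ it equals $H(u)\le\log2$. At $y=y_\ell$, use (7) and the inequality $H(u)+va+ub\le\log(e^a+e^b)$. They bound it, for every $u$, by $\log Z_\ell$, where
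$$Z_\ell=e^{y_\ell/200}\left(e^{-\kappa y_\ell}+e^{\bar J_\ell+\kappa'y_\ell}\right).$$
Table 1 shows that $Z_\ell<2$ in every row. This proves the first claim.

If $\lambda\le1/2$, then $u\le\lambda\le1/2$, and the first tangent gives $\sigma(u)\ge u$. Also $\bar J(y)\le y$. So (9) gives $C(p)\le H(u)\le H(\lambda)$. ∎

### 3.3 Proofs of the upper bounds

Lemmas 3 and 4 together show that every column satisfies

$$C(p)\le\bar H(\lambda)\le\log2. \tag{10}$$

**Proof of Theorem 1(a).** Start from any $\phi$, with masses $\lambda_1,\dots,\lambda_k$, and round the topics in order. Call the final matrix $\tilde\phi$. The successive matrices form a martingale, so the mass of topic $j$ at its turn has mean $\lambda_j$. Lemma 1, (10) and the concavity of $\bar H$ give
$$\mathtt{VB}(\vec x)\le\mathbb E\,\mathcal F_{[k]}(\tilde\phi)\le\mathcal F_\emptyset(\phi)+\sum_j\bar H(\lambda_j)\le\mathcal F_\emptyset(\phi)+k\bar H(m/k).$$
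Now take $\phi$ to be the CVB optimum. ∎

To save one more $\log2$, we use the term $y/200$ in Lemma 4. If the small topics have nearly the maximal cost, then rounding leaves each of them with at most about one word and little uncertainty. The large topics must then share almost all of the document, and this lowers their total cost.

**Proof of the upper bound in Theorem 1(b).** Start from the CVB optimum, and let $S$ be the set of topics rounded so far.

*First phase.* While some topic $j\notin S$ has current mass at most $8$, record the position $i_j$ of a largest entry of its column, and round it. Define $Q=Q_1+Q_2$, where
$$Q_1=\sum_{j\in S}\sum_i\phi_{ij}(1-\phi_{ij}),\qquad Q_2=\sum_{j\in S}\sum_{i\ne i_j}\phi_{ij}.$$
We claim that each step raises $Q$ by at most $4y$ in expectation. The existing terms are concave in $\phi$, so their expectations do not increase. A zero column adds nothing. For a nonzero column $p$, label the words so that $i_j=1$, and put $u_i=\Pr(N_{-i}\ge1)$. Then
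$$\sum_ip_iu_i=\mathbb E[N\mathbf 1\{N\ge2\}]\le2\,\mathbb E(N-1)^+=2uy .$$
The new term of $Q_1$ has mean $\sum_ip_i(u-p_i)/u$. This is at most $2y$, because $u-p_i\le u_i$.

The new term of $Q_2$ has mean $\sum_{i\ne1}p_i$. Since $u-u_i=\Pr(X_i=1,N=1)$, we have $\sum_{i\ne1}(u-u_i)\le u_1$. As $p_1$ is the largest entry,
$$u\sum_{i\ne1}p_i\le\sum_{i\ne1}p_iu_i+p_1u_1\le2uy .$$
This proves the claim.

By Lemmas 1 and 4, $\mathcal F_S(\phi)+Q/800-|S|\log2$ is a supermartingale during this phase. The phase has at most $k$ steps, so at its end

$$\mathbb E\big[\mathcal F_S(\phi)+Q/800-|S|\log2\big]\le\mathtt{CVB}(\vec x). \tag{11}$$

*Second phase.* Condition on the state $(S,\phi,Q)$ at the end of the first phase. There remain $r=k-|S|$ topics, each of mass greater than $8$. Round them in a fixed order. We show that their expected total cost is at most

$$(r-1)\log2+Q/800. \tag{12}$$

With (11) and Lemma 1, this gives $\mathtt{VB}(\vec x)\le\mathtt{CVB}(\vec x)+(k-1)\log2$.

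If $Q\ge600$, then $Q/800>\log2$, and (12) follows from (10). So assume that $Q<600$.

Rounding a topic of mass $\lambda\ge7.5$ lowers the other masses only when $A=1$. In that case none of them rises, and their total decrease is
$$\lambda/u-\lambda\le\frac{\lambda}{e^\lambda-1}<\frac1{200}.$$
By induction, each of the first $\min\{r,100\}$ topics has mass at least $7.5$ at its turn. If $r\ge100$, Lemma 3 and (10) bound the total cost by $r\log2-100(\log2-0.68)$, which is less than $(r-1)\log2$.

It remains to treat $r<100$. Put $\Phi(p)=\sum_ip_i^2/\sum_ip_i$, so that $V/\lambda=1-\Phi(p)$. This function is convex and positively homogeneous, hence subadditive. Let $s_i=\sum_{j\notin S}\phi_{ij}$. Then
$$\sum_is_i\ge m-|S|-Q_2\ge600-Q_2>0 .$$
Also $s_i\le1-\phi_{ij}$ for $j\in S$, so
$$\sum_is_i(1-s_i)=\sum_i\sum_{j\in S}s_i\phi_{ij}\le Q_1 .$$
Since $Q_1+Q_2<600$, it follows that
$$1-\Phi(s)\le\frac{Q_1}{600-Q_2}\le\frac Q{600}.$$
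Apply Lemma 3 to each remaining topic, and then Jensen's inequality to the martingale formed by its column. The expected total cost is at most
$$(\log2)\sum_{j\notin S}\big[1-\Phi(\phi_{\cdot j})\big]\le\big(r-\Phi(s)\big)\log2\le\Big(r-1+\frac Q{600}\Big)\log2 .$$
This implies (12), because $(\log2)/600<1/800$. ∎

**Proof of the upper bound in Theorem 2.** No rounding is needed. Take a nonzero column and $a\ge1$. Apply (4), and then (5) with $h(n)=\frac1{6\lambda+3}+\frac1{3(n+1)}$. This gives
$$\mathbb E\log\Gamma(a+N)-\log\Gamma(a+\lambda)\le\frac V\lambda\Big(\frac16+\frac13\Big)\le\frac12\Big(1-\frac\lambda m\Big),$$
where the last step is the Cauchy–Schwarz inequality. The final bound is trivial for a zero column. The masses sum to $m$, so $\mathcal F_{[k]}(\phi)-\mathcal F_\emptyset(\phi)\le(k-1)/2$ for every $\phi$. ∎

## 4 Matching examples

We now prove the lower bounds, which completes both theorems. Suppose that a topic has Dirichlet parameter $a$ and can receive only one word, which it does with probability $t$. Then $\mathbb Eg_j(N_j)=\log\Gamma(a)+t\log a$, and
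$$g_j(t)-\mathbb Eg_j(N_j)=\delta_a(t):=\log\Gamma(a+t)-\log\Gamma(1+a)+(1-t)\log a .$$
We have $\delta_a\le0$ by convexity. As $a\to0$, $\delta_a\to-\infty$ uniformly on compact subsets of $(0,1)$. Since $H$ is continuous and vanishes at both endpoints,

$$\lim_{a\to0}\ \max_{0\le t\le1}\,[H(t)+\delta_a(t)]=0. \tag{13}$$

**Sparse priors.** Let $m\ge k-1$ and $\alpha_1=\dots=\alpha_{k-1}=a$. Put $B=\alpha_k+m-k+1$, which we take to be large. The vocabulary is $[k]$. Each topic $j<k$ emits only word $j$. Topic $k$ emits each word $j<k$ with probability $a/B$, and word $k$ otherwise. The document contains each word $j<k$ once, and word $k$ in the other $m-k+1$ positions.

The only free variational parameters are the probabilities $t_j$ that word $j<k$ is assigned to topic $j$. As $B\to\infty$, we have $\log\Gamma(B+s)=\log\Gamma(B)+s\log B+o(1)$ uniformly for $s\in[0,k-1]$. On substituting this in (1), the terms linear in $t_j$ cancel. For a common constant $c'$, and uniformly in the $t_j$,
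$$-\mathcal F_\emptyset=c'+\sum_{j<k}H(t_j)+o(1),\qquad -\mathcal F_{[k]}=c'+\sum_{j<k}\big[H(t_j)+\delta_a(t_j)\big]+o(1).$$
Let $\alpha_k\to\infty$ and then $a\to0$. By (13), $\mathtt{VB}-\mathtt{CVB}\to(k-1)\log2$. This proves the first part of Theorem 1(c) and completes Theorem 1(b).

We could instead keep $\alpha_k=a$ and make $B$ large by letting $m\to\infty$. So the constant $(k-1)\log2$ cannot be improved by assuming a symmetric prior and a long document.

**Short documents.** Let $m\le k$ and $n=\lfloor k/m\rfloor$, and set every Dirichlet parameter to $a$. Take a document of $m$ distinct words. Give each word $n$ topics that emit only that word, and let any other topics emit a word outside the document. Up to a common constant, $-\mathcal F_\emptyset$ is the sum of the row entropies of $\phi$, with maximum $m\log n$. Up to the same constant, $-\mathcal F_{[k]}$ is at most $\sum_{i,j}[H(\phi_{ij})+\delta_a(\phi_{ij})]$. Letting $a\to0$ and using (13) proves the second part of Theorem 1(c).

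**Dense priors.** Fix $\vec\alpha$ with all $\alpha_j\ge1$, and let the topics be identical. Mukherjee and Blei noted that uniform topics give a difference of order $k$ [3]. We compute its limit.

By strict concavity of entropy, a VB optimum has all rows equal to $\vec\pi=\vec\lambda/m$. Subject to $\sum_j\lambda_j=m$, its masses maximize
$$\sum_j\big[g_j(\lambda_j)-\lambda_j\log\lambda_j+\lambda_j\big]=\sum_j(\alpha_j-\tfrac12)\log(1+\lambda_j)+O(1),$$
where we used Stirling's formula. Comparison with $\lambda_j=m/k$ shows that $\sum_j(\alpha_j-\frac12)\log\frac{1+m}{1+\lambda_j}$ stays bounded. Each term is nonnegative, so every $\lambda_j$ is of order $m$.

At this optimum, $N_j$ is Binomial$(m,\pi_j)$. The fourth derivative of $g_j$ is positive, so $g_j$ lies above its cubic Taylor polynomial at $\lambda_j$. Hence
$$\mathbb Eg_j(N_j)-g_j(\lambda_j)\ge\lambda_j(1-\pi_j)\left[\frac{\psi'(\alpha_j+\lambda_j)}2+\frac{(1-2\pi_j)\,\psi''(\alpha_j+\lambda_j)}6\right]=\frac{1-\pi_j}2+O(1/m).$$
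Evaluating $\mathcal F_\emptyset$ at the VB optimum and summing over $j$ gives $\mathtt{VB}-\mathtt{CVB}\ge(k-1)/2-O(1/m)$. This completes Theorem 2.

## 5 Conclusion

Collapsing the topic proportions in LDA improves the variational bound by at most one bit per topic, whatever the prior, the topics or the document. For $m\ge k+600$, the worst-case improvement is exactly $k-1$ bits. When all Dirichlet parameters are at least one, the sharp bound is $(k-1)/2$ nats.

The rounding argument does not need a global optimum. Start from any CVB iterate, and at each step keep the outcome with the smaller value of (1). Each evaluation takes $O(km^2)$ operations. By Lemma 1 and (10), $k$ steps produce VB parameters whose free energy exceeds the CVB free energy of the starting point by at most $k\log2$.

We have not optimized the number $600$. For $k-1\le m<k+600$, our results place $G(m,k)$ between $(k-1)\log2$ and $k\log2$. Whether the lower value is correct throughout this range remains open.
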